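\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathsf{X}}\newcommand{\F}{\mathsf{F}}
\newcommand{\G}{\mathsf{G}}\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\Ac}{\mathrm{Ac}}\newcommand{\St}{\mathrm{St}}
\newcommand{\Dc}{\mathrm{Dc}}\newcommand{\tr}{\mathsf{tr}}
\newcommand{\live}{\mathit{live}}
\newcommand{\EE}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\AL}[1]{[\![#1]\!]}
\newcommand{\PT}{\textsc{PTime}}\newcommand{\PS}{\textsc{PSpace}}
\newcommand{\ES}{\textsc{ExpSpace}}\newcommand{\TE}{\textsc{2ExpTime}}

\title{The Complexity of Unique Solutions\\ in Games with LTL Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

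\begin{document}
\maketitle

\begin{abstract}
Graded Strategy Logic counts tuples of strategies. Its main application is a
\TE\ procedure for deciding whether a concurrent game with LTL objectives has a
unique winning strategy, Nash equilibrium (NE), or subgame-perfect equilibrium
(SPE). We determine how far this bound can be improved, for explicitly given games
and pure strategies counted as functions on histories. If the same two or more
actions are available in every state, as in the original definition of the logic,
then the number of NE is $0$ or $2^{\aleph_0}$, and positive grades add nothing to
the one-goal fragment. An SPE can nevertheless be unique, and deciding this is
\TE-complete on a fixed structure with two agents and seven states. If the
available actions depend on the state, uniqueness of NE is \TE-complete for three
agents, \ES-complete for two, \PS-complete for two with win/lose objectives, and
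in \PT\ for turn-based games with any number of agents. Uniqueness of a winning
strategy is then \ES-complete.
\end{abstract}

\section{Introduction}

Graded Strategy Logic, introduced by Aminof, Malvone, Murano and
Rubin~\cite{AMMR16a,AMMR16b}, adds counting to Strategy Logic~\cite{MMPV14}. The
formula $\EE{\bar x}^{\geq g}\varphi$ holds if at least $g$ tuples of strategies
satisfy $\varphi$, where $g$ may be infinite. The counting is syntactic: one
history on which two strategies disagree makes them different. The logic can say
that a game has exactly one winning strategy, Nash equilibrium (NE), or
subgame-perfect equilibrium (SPE). For LTL objectives, this puts all three
uniqueness problems in \TE~\cite{AMMR16b}, the same bound as for existence.

We ask whether this bound is optimal. Lower bounds for existence do not transfer.
The usual reduction would add one trivial equilibrium to a game and ask whether it
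is the only one. But the trivial equilibrium must prescribe actions throughout the
original game, and each prescription that does not matter multiplies the count. In
a unique solution, every choice at every history has to matter.

In the structures of~\cite{AMMR16b} all actions are available in all states. We
call them \emph{uniform}, leaving aside the degenerate case of a single action. We
show that in uniform structures an NE or a winning strategy is \emph{never}
unique. These two problems therefore have content only when the available actions
depend on the state, and we classify them in that setting. Our results are as
follows.

\begin{center}
\begin{tabular}{llll}
\hline
Solution & Games & Uniqueness & Theorem\\ \hline
NE & uniform & never & \ref{thm:zero}\\
 & turn-based, or with visible actions & in \PT & \ref{thm:ptime}\\
 & two agents, win/lose & \PS-complete & \ref{thm:pspace}\\
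 & two agents & \ES-complete & \ref{thm:two}\\
 & three or more agents, even win/lose & \TE-complete & \ref{thm:three}\\ \hline
SPE & uniform, even two agents and win/lose & \TE-complete & \ref{thm:spe}\\
 & turn-based, even three agents & \TE-complete & \ref{thm:spetb}\\ \hline
Winning & uniform & never & \ref{thm:onegoal}\\
strategy & general, or turn-based & \ES-complete & \ref{thm:win}\\ \hline
\end{tabular}
\end{center}

Thus the bound of~\cite{AMMR16b} is optimal for SPE, and for NE with three agents
and state-dependent actions. Each \TE\ lower bound holds on one fixed structure
with at most eight states. In the \PT\ and \PS\ cases the bound is provably not
optimal. For games with visible actions, and for two-agent win/lose games,
uniqueness is even strictly easier than existence, which remains \TE-hard
(Remark~\ref{rem:exist}).

\medskip\noindent{\bf Related work.}
The closest results are the upper bounds of~\cite{AMMR16a,AMMR16b}. The journal
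version~\cite{AMMR18} gives the same bound for NE. We know of no matching lower
bound and no better upper bound for these problems. Malvone, Murano and
Sorrentino~\cite{MMS18} decide whether a reachability game has a second winning
strategy, and Aida et al.~\cite{ACRW04} study uniqueness in games of bounded
length. That strategies can differ in irrelevant ways is well known, and motivates
the semantic counting of~\cite{MMMS15}. Our zero-or-continuum results also cover
games in which every history can be reached by a unilateral deviation.

Several of our tools are borrowed. We track possible deviators as in the suspect
game of Bouyer et al.~\cite{BBMU15}, and describe two-agent equilibria by winning
strategies in the manner of Gutierrez et al.~\cite{GHW15}. The round-by-round
evaluation of one-goal formulas is from~\cite{MMPV14}. One \ES\ lower bound is a
reduction from LTL liveness~\cite{KV15}. The other tests an LTL property on all
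prefixes of a word, a source of hardness also used by Bansal et
al.~\cite{BLTVW23}.

\medskip\noindent{\bf Outline.}
Section~\ref{sec:def} gives the definitions. Section~\ref{sec:uniform} counts
solutions in uniform structures. Section~\ref{sec:hard} proves the \TE\ lower
bounds, and Section~\ref{sec:easy} treats the remaining cases.
Section~\ref{sec:concl} lists open questions.

\section{Games and Graded Strategy Logic}\label{sec:def}

\subsection{Models}

\begin{definition}
A \emph{concurrent game structure} (CGS) has agents $1,\dots,n$, a finite set
$\St$ of states labeled with atomic propositions, an initial state $s_I$, and a
finite non-empty set $\Ac_i(s)$ of actions for each agent $i$ and state $s$. Each
\emph{decision} $\delta\in\Dc(s)=\prod_i\Ac_i(s)$ leads to a \emph{successor}
$\tr(s,\delta)$. The CGS is
\begin{itemize}
\item \emph{uniform} if all $\Ac_i(s)$ are the same set, of size at least two;
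\item \emph{turn-based} if in each state at most one agent has several actions;
\item \emph{transparent} if, for all $s,\delta$ and $s'\neq\tr(s,\delta)$, at
most one agent can bring about $s'$ by changing only its own component of $\delta$.
\end{itemize}
\end{definition}

Turn-based structures are transparent. So are those with \emph{visible actions},
where every $\tr(s,\cdot)$ is injective. A CGS is given by its full transition
table, and all its states are assumed reachable. A \emph{sink} is a state whose
only decision leads back to it.

\emph{Histories} and \emph{plays} are the finite and infinite paths from $s_I$,
written as sequences of states. The \emph{cone} of a history $h$ consists of $h$
and the histories extending it. A history is an \emph{$i$-choice} if agent $i$ has
several actions in its last state, and a \emph{choice} if it is an $i$-choice for
some $i$. A \emph{strategy} maps every history to an available action, and
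strategies are compared as functions. A \emph{profile} $\sigma$ has one strategy
per agent and determines a play, its \emph{outcome}. Following $\sigma$ after a
history $h$ gives the \emph{continuation} from $h$.

\subsection{Objectives and solutions}

As in~\cite{AMMR16b}, the payoff $u_i(\pi)$ of agent $i$ on a play $\pi$ is
specified by a list of LTL formulas and a table mapping their truth values to
integers. A \emph{win/lose} objective is one formula $\varphi_i$, with payoff $1$
if it holds and $0$ otherwise. A strategy is \emph{winning} for $\psi$ if all plays
consistent with it satisfy $\psi$.

For a profile $\sigma$, let $T_i$ be the tree of histories consistent with the
strategies of all agents other than $i$. Its infinite branches are the plays that
$i$ can obtain by deviating. Thus $\sigma$, with outcome $\pi$, is an \emph{NE} if
$u_i(\pi')\le u_i(\pi)$ for every $i$ and every branch $\pi'$ of $T_i$. It is an
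\emph{SPE} if it is an NE in the subgame after every history. In a subgame one may
evaluate objectives on the whole play, as is customary, or from the current state
on, as the formula in~\cite{AMMR16b} does. Our proofs apply to both readings.

\begin{lemma}\label{lem:pin}
If $\sigma$ is the only NE, then every $j$-choice lies on its outcome or in $T_i$
for some $i\ne j$.
\end{lemma}
\begin{proof}
Changing $\sigma_j$ at any other $j$-choice alters neither the outcome nor any
$T_i$, and so gives a second NE.
\end{proof}

The upper bound of~\cite{AMMR16b} extends to all our variants.

\begin{lemma}\label{lem:upper}
Uniqueness of NE and of SPE are in \TE.
\end{lemma}
\begin{proof}
View a profile as a labeling of the tree of histories by decisions. A
nondeterministic B\"uchi tree automaton of exponential size accepts the profiles
that are not SPE. It guesses a history $h$, an agent $i$, and a deviation of $i$
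from $h$. It also guesses truth values of $i$'s formulas on the continuation and on
the deviation that make the latter better, and verifies them with B\"uchi word
automata. For NE, take $h=s_I$. Dualizing gives alternating parity tree automata of
exponential size for equilibria and for pairs of distinct equilibria. Their
emptiness is decidable in exponential time~\cite{KVW00}.
\end{proof}

\subsection{The logic}

We recall only what we use; see~\cite{AMMR16b} for the full semantics. The logic
extends LTL by bindings $(i,x)$, which assign strategy $x$ to agent $i$, and by
quantifiers $\EE{\bar x}^{\ge g}$ over non-empty tuples, where
$g\in\mathbb N\cup\{\aleph_0,\aleph_1,2^{\aleph_0}\}$. The dual
$\AL{\bar x}^{<g}\varphi$ stands for $\neg\EE{\bar x}^{\ge g}\neg\varphi$. Grade $1$
gives the ordinary quantifiers. In the \emph{one-goal fragment}, quantifiers and
bindings occur only in subsentences $\wp\flat\psi$, where $\wp$ is a sequence of
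quantifiers and $\flat$ binds every agent.

\section{Counting in uniform structures}\label{sec:uniform}

Both results of this section find a cone in which a solution can be changed at
will.

\begin{theorem}\label{thm:zero}
Suppose that every cone contains a choice, as is the case in a uniform CGS. Then,
for arbitrary payoff functions, the number of NE is $0$ or $2^{\aleph_0}$.
\end{theorem}
\begin{proof}
Every cone contains infinitely many choices, so a profile can be changed inside any
given cone in $2^{\aleph_0}$ ways. If there is only one play, all profiles are NE.
Otherwise, let $\sigma$ be an NE and $h_0$ a history off its outcome. For
$i=1,\dots,n$, put $h_i=h_{i-1}$ if $T_i$ contains the cone of $h_{i-1}$, and
otherwise choose $h_i\notin T_i$ in that cone. Let $h=h_n$. As $T_i$ is closed
under prefixes, it either contains the cone of $h$ or is disjoint from it.

Let $\sigma'$ agree with $\sigma$ outside the cone of $h$. It has the same outcome.
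Consider a play obtained from $\sigma'$ by a deviation of $i$. If it avoids $h$, it
is a branch of $T_i$. If it passes through $h$, then $h\in T_i$, so $T_i$ contains
the whole cone and the play is again a branch of $T_i$. Hence $\sigma'$ is an NE.
\end{proof}

\begin{theorem}\label{thm:onegoal}
On uniform structures, a one-goal sentence with positive grades is equivalent to
the sentence obtained by setting all its grades to $1$. In particular, the number
of winning strategies for an LTL objective is $0$ or $2^{\aleph_0}$.
\end{theorem}
\begin{proof}
Treating proper subsentences as propositions, it suffices to consider
$\wp\flat\psi$ with $\psi$ in LTL, evaluated at a state that we take to be initial.
We remove the grades from the inside out. Let $\eta=\wp'\flat\psi$, where $\wp'$ is
a possibly empty suffix of $\wp$ whose grades have been set to $1$, and let $\chi$
assign strategies to the other variables. We claim that there is a cone inside
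which $\chi$ can be changed arbitrarily without changing the truth of $\eta$. It
follows that one tuple satisfying $\eta$, or $\neg\eta$, yields $2^{\aleph_0}$ such
tuples, so the next grade can be set to $1$ too.

Consider the following game. At history $h$, Verifier and Falsifier choose actions
for the existential and universal variables of $\wp'$, respectively, in the order
of $\wp'$. The other variables act according to $\chi$, and $\flat$ determines the
next state. Verifier wins if the play satisfies $\psi$. This game is Borel, so one
player has a winning strategy~\cite{Mar75}.

We make that strategy depend only on the history and on the current round. Define a
tree $T$ of histories inductively, giving each $h\in T$ one sequence $r(h)$ of
rounds that produces $h$ and follows the strategy. At $h$, play as after $r(h)$.
Put $hs$ into $T$ if some round played in this way leads to $s$, and extend $r(h)$
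by one such round. Every branch of $T$ is then won by the winner. Applied history by
history, the new strategy defines a strategy for each of the winner's variables
from those quantified before it, and keeps the play in $T$. Hence $\eta$ holds iff
Verifier is the winner.

If $T$ contains all histories, then $\psi$ has the same value on all plays and
$\chi$ is irrelevant. Otherwise take $h\notin T$. The same strategy still wins after
any change of $\chi$ in the cone of $h$.
\end{proof}

So the sentences of~\cite{AMMR16b} for ``a unique NE'' and ``exactly two winning
strategies'' are false in every uniform structure.

\begin{remark}
Theorem~\ref{thm:onegoal} fails with two goals. Take three agents with actions
$0,1,2$, and states $s_0,s_1$. The decision $(a,b,c)$ leads to $s_c$ if $c<2$. If
$c=2$, it leads to $s_1$ iff $a\notin\{0,b\}$. The formula
\[
\AL{y,z}^{<1}\bigl((1,x)(2,y)(3,z)\G\F s_1\to(1,x)(2,x)(3,z)\G\F s_1\bigr)
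\]
holds for exactly one $x$. If $x$ is constantly $0$, the two plays coincide. If
$x(h)\neq0$, the implication fails when $y$ is constantly $0$ and $z$ steers to $h$,
plays $2$ there, and then keeps the state unchanged.
\end{remark}

\section{Doubly-exponential lower bounds}\label{sec:hard}

Each reduction in this section has a default equilibrium that cannot be varied
locally. Whether there is a second one depends on the winner of an LTL game.

\subsection{From realizability to bit games}

In \emph{LTL realizability}, at each step the environment sets inputs
$i_1,\dots,i_m$ and then the system sets outputs $o_1,\dots,o_m$, where $m\ge1$.
Deciding whether the system can enforce a formula $\varphi$ is
\TE-complete~\cite{PR89,Ros92}. If it cannot, the environment can enforce
$\neg\varphi$.

We often read a formula \emph{in blocks}. Suppose a word is cut into blocks of
length $\ell$, whose first positions are exactly those satisfying $\mu$, and each
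block stores the propositions of $\varphi$ at fixed offsets. Obtain $\varphi^*$ by
replacing each proposition with a test at its offset, $\X$ with $\X^\ell$, and
$\alpha\U\beta$ with $(\mu\to\alpha)\U(\mu\wedge\beta)$. Then $\varphi^*$ has
polynomial size, and holds at the start of a block iff the word decoded from there
satisfies $\varphi$.

In each round of the \emph{bit game}, Adam picks a bit $x$ and Eve a bit $y$. Both
know only the earlier rounds.

\begin{lemma}\label{lem:bit}
From $\varphi$ one can compute in polynomial time an LTL formula $\theta$ over
$\{x,y\}$, which implies $y$, such that:
\begin{enumerate}
\item if $\varphi$ is realizable, Eve can enforce $\theta$;
\item otherwise, Adam can enforce $\G\neg\theta$;
\item if $\varphi$ mentions no inputs, then $\theta$ does not mention $x$, and is
satisfiable iff $\varphi$ is.
\end{enumerate}
\end{lemma}
\begin{proof}
A block consists of $\ell=3m+2$ rounds in which Eve writes
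$11\,0^m\,o_10\cdots o_m0$. The inputs are Adam's bits in the rounds of the factor
$0^m$. In a sequence of blocks, $\mu=y\wedge\X y$ marks the block starts and Eve
never writes $111$. With $O$ the set of offsets of the prescribed zeros, put
\[
\theta=y\wedge\X\Bigl(\mu\wedge
\G\bigl(\mu\to\X^\ell\mu\wedge\textstyle\bigwedge_{k\in O}\X^k\neg y\bigr)
\wedge\varphi^*\Bigr).
\]
It says that Eve writes $1$, followed by blocks that encode a model of $\varphi$.
This gives items 1 and 3. For item 2, Adam finds the last occurrence of $111$ in
Eve's bits so far. He assumes that blocks start at its second bit, and plays the
environment's strategy accordingly. Suppose $\theta$ held at position $t$. From
round $t+3$ on, which is the first input round, the occurrence he finds is the one
at $t$. So the decoded word violates $\varphi$, a contradiction.
\end{proof}

We refer to the first two cases as \emph{Eve wins} and \emph{Adam wins}.

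\begin{remark}\label{rem:exist}
Existence of an NE is \TE-hard for two-agent win/lose games with visible actions.
Let Adam choose between the bit game, with objective $\theta$ for Eve, and one round
of matching pennies, and make the game zero-sum. If Adam wins the bit game, his
strategy yields an NE. If Eve wins it, the loser of any profile has a profitable
deviation.
\end{remark}

\subsection{Subgame-perfect equilibria}

\begin{theorem}\label{thm:spe}
Uniqueness of SPE is \TE-complete. Hardness holds for win/lose objectives on a fixed
uniform CGS with two agents, three actions and seven states.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. The states are $Z$, $B$, and five
\emph{$A$-states}: the initial state $A_*$, and $A_{ab}$ for $a,b\in\{1,2\}$. The
proposition $y$ holds exactly in $A_{11},A_{12}$, and $x$ exactly in
$A_{11},A_{21}$. In the transition tables, agent 1 picks the row and agent 2 the
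column:
\[
\begin{array}{c|ccc}A\text{-states}&0&1&2\\\hline
0&A_*&Z&Z\\1&B&A_{11}&A_{12}\\2&B&A_{21}&A_{22}\end{array}\qquad
\begin{array}{c|ccc}B&0&1&2\\\hline
0&B&A_*&A_*\\1&Z&B&B\\2&Z&B&B\end{array}\qquad
\begin{array}{c|ccc}Z&0&1&2\\\hline
0&Z&Z&Z\\1&Z&B&A_*\\2&Z&A_*&B\end{array}
\]
With $A$ true in the $A$-states, the two objectives, which exclude each other, are
\[
\varphi_1=\F\G A\wedge(\G\F A_*\vee\F\theta),\qquad \varphi_2=\F\G B .
\]
The profile $\sigma^0$ that always plays $(0,0)$ is an SPE. Indeed, from an
$A$-state agent 1 wins and agent 2 cannot reach $B$. From $B$ agent 2 wins and agent
1 cannot reach an $A$-state. Neither can leave $Z$ alone. We show that $\sigma^0$ is
the only SPE iff Eve wins.

\emph{Suppose Eve wins}, and let $\sigma$ be an SPE. From $B$, agent 2 can stay in
$B$ against $\sigma_1$, by answering $0$ with $0$ and any other action with $1$.
From an $A$-state, agent 1 can win against $\sigma_2$. It answers $0$ with $0$, and
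otherwise plays the non-zero action that encodes Eve's next bit, restarting her
strategy after each visit to $A_*$. The play stays in the $A$-states, and either
visits $A_*$ infinitely often or satisfies $\F\theta$. Since $\sigma$ is an SPE:
\begin{itemize}
\item[(i)] continuations from $A$-states satisfy $\F\G A$, and continuations from
$B$ satisfy $\F\G B$;
\item[(ii)] if $\sigma(h)$ leads to an $A$-state, its row contains no $B$; if it
leads to $B$, its column contains no $A$-state.
\end{itemize}
Here (ii) holds because otherwise the agent who loses by (i) could deviate and win.

By (ii), no continuation leaves $Z$, so both agents lose there. A non-zero action
in $Z$ would let the other agent move to a state from which it wins. So $\sigma$
plays $(0,0)$ in $Z$. In an $A$-state, (i) now shows that the next state is neither
$Z$ nor $B$, and (ii) leaves only $(0,0)$. Likewise, in $B$ the next state must be
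$B$, and (ii) leaves only $(0,0)$. Hence $\sigma=\sigma^0$.

\emph{Suppose Adam wins.} Call a history $A_*A_{a_1b_1}\cdots A_{a_tb_t}$, with
$t\ge0$, \emph{special} if its $x$-bits after $A_*$ follow Adam's strategy. Change
$\sigma^0$ by letting agent 2 play, at special histories, the non-zero action that
encodes Adam's next bit. Extensions of non-special histories are non-special, so
only the subgames at special histories need checking. There the continuation moves
to $Z$ and both agents lose. Agent 2 cannot reach $B$, as agent 1 always plays $0$.
A deviation of agent 1 either ends in $Z$, or stays special forever and satisfies
neither $\G\F A_*$ nor $\F\theta$. So this is a second SPE.
\end{proof}

\begin{theorem}\label{thm:spetb}
Uniqueness of SPE is \TE-complete on a fixed turn-based CGS with three agents and
eight states, with payoffs in $\{0,1,2\}$.
\end{theorem}
\begin{proof}
In the initial state $t^1$, agent 1 picks a bit $y$ and moves to $t^2_y$. There
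agent 2 either exits to the sink $e^2_y$, or picks a bit $x$ and moves to $t^3_x$.
There agent 3 either exits to the sink $e^3$, or returns to $t^1$. Reading $\theta$
in blocks of length three, the payoffs are
\[
\begin{array}{c|c|c|c|c}
e^2_0&e^2_1&e^3&\text{no exit, }\F(t^1\wedge\theta^*)&\text{no exit, otherwise}\\\hline
(2,1,0)&(1,1,0)&(1,0,1)&(1,0,0)&(0,1,1)
\end{array}
\]
Let $\sigma^0$ be the profile in which agent 1 picks $0$ and the others exit. It is
an SPE, since in each subgame every agent who gets to move receives its maximal
payoff.

Suppose Eve wins, and consider any SPE. Agent 1 can secure payoff at least $1$ in
every subgame by starting Eve's strategy, so no continuation has payoff $(0,1,1)$.
None has payoff $(1,0,0)$, since agent 2 would exit. So every continuation ends in a
sink, and gives $0$ to agent 2 or to agent 3. It cannot pass through a state of that
agent, who would exit there. But if agent 2 or 3 declines to exit at some history,
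the continuation from it passes through states of both. Hence both always exit, and
agent 1 must pick $0$. The SPE is $\sigma^0$.

Suppose Adam wins. At the histories where no exit has occurred and agent 2 has
followed Adam's strategy, let agent 2 keep following it and let agent 3 return to
$t^1$. Otherwise play $\sigma^0$. From such a history the payoff is $(0,1,1)$
whatever agent 1 does, and this is maximal for the other two. All other subgames
follow $\sigma^0$. So this is a second SPE.
\end{proof}

\subsection{Nash equilibria with three agents}

By Lemma~\ref{lem:pin}, a choice off the outcome must be visible to a deviation of
another agent. The following structure $\mathcal P_k$, for $k\ge2$, achieves this on
a full tree of choices. It has \emph{live} states $z_0,\dots,z_k$, with $z_0$
initial, and sinks $A,B$. In a live state, two agents pick $a,b\in\{0,\dots,k\}$. If
$a=0$ or $b=0$, the next state is $z_{a+b}$. Otherwise it is $A$ if $a+b$ is odd,
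and $B$ if $a+b$ is even.

\begin{lemma}\label{lem:rigid}
In $\mathcal P_k$, suppose that plays that stay live have payoff $(0,0)$, that
$u_1>0$ on plays reaching $A$, and that $u_2>0$ on plays reaching $B$. Then the
all-zero profile is an NE, and no other NE has an outcome that stays live.
\end{lemma}
\begin{proof}
No single deviator from the all-zero profile reaches a sink. Let $\sigma$ be an NE
whose outcome stays live, and let $h\in T_1\cap T_2$ end in a live state. If one
agent played a non-zero action at $h$, the other could reach its own sink. So
$\sigma(h)=(0,0)$, and then $hz_a\in T_1\cap T_2$ for all $a$. By induction,
$\sigma$ is all-zero.
\end{proof}

\begin{theorem}\label{thm:three}
Uniqueness of NE is \TE-complete. Hardness holds for win/lose objectives on a fixed
CGS with three agents and eight states.
\end{theorem}
\begin{proof}
Add to $\mathcal P_3$ a new initial state $\iota$, a sink $C$, and a third agent who
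picks $c\in\{0,1\}$ in $\iota$ and in the live states. In these states the decision
$(a,b,0)$ acts as $(a,b)$ does in $\mathcal P_3$. In $\iota$, every $(a,b,1)$ leads
to $C$. In a live state, $(0,0,1)$ leads to $z_2$ and $(1,0,1)$ to $z_3$. Every other
$(a,b,1)$ leads to $A$ if $a+b$ is odd, and to $B$ otherwise.

Let $y$ hold in $z_1,z_3$, and $x$ in $z_2,z_3$. Thus in a live state a decision
$(a,0,c)$ with $a\le1$ is a round of the bit game with $y=a$ and $x=c$. The
objectives are
\[
\varphi_1=\F(A\vee C),\qquad\varphi_2=\F(B\vee C),\qquad
\varphi_3=\neg\X\bigl(C\vee(z_1\wedge\G\,\live\wedge\X\theta)\bigr).
\]
The all-zero profile is an NE, since agent 3 wins and neither of the others can
reach a sink alone.

We claim that it is the only NE whose outcome avoids $C$. The following holds for
every decision in a live state, and for every decision with $c=0$ in $\iota$. If
$(b,c)\ne(0,0)$, agent 1 can reach $A$ by playing $2$ or $3$. If $(a,c)\ne(0,0)$,
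agent 2 can reach $B$ in the same way. A decision leading to $A$ or $B$ meets both
conditions, so no NE outcome reaches these sinks. Hence agents 1 and 2 both lose in
an NE that avoids $C$. Every non-zero decision meets one of the conditions, so the
induction of Lemma~\ref{lem:rigid}, started at $\iota$, proves the claim.

If Eve wins, play $(1,0,1)$ in $\iota$. After $\iota z_1$, let agent 1 follow Eve's
strategy and agent 2 play $0$. The outcome reaches $C$, so agents 1 and 2 win. If
agent 3 deviates in $\iota$, the play enters $z_1$, stays live, and satisfies
$\theta$ from the next position, so agent 3 still loses. This is a second NE.

If Adam wins, take any profile whose outcome reaches $C$, and let agent 3 play $0$
in $\iota$ instead. Unless the next state is $z_1$, this already wins. From $z_1$,
agent 3 follows Adam's strategy as long as the others play $(0,0)$ or $(1,0)$. At a
history where they play anything else, it plays $1$ and reaches $A$ or $B$. In each
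case agent 3 wins, so the profile is not an NE.

Thus the NE is unique iff Adam wins, and \TE\ is closed under complement.
\end{proof}

\section{Better upper bounds}\label{sec:easy}

In the remaining cases, uniqueness restricts the game so much that no general LTL
game has to be solved. We use freely that LTL satisfiability and model checking are
\PS-complete~\cite{SC85}, and that nondeterminism does not enlarge \PS\ or \ES.

\subsection{Winning strategies}

Fix an agent $j$ and a set $\Psi$ of plays. A history is \emph{$j$-open} if its cone
contains a $j$-choice, and \emph{$j$-closed} otherwise. This depends only on its last
state, to which we apply the same words. We omit $j$ when it is clear. A play is open
if all its prefixes are. An action of $j$ \emph{allows} a successor if some decision
containing it leads there. The action is \emph{safe} at an open history $h$ if, for
every closed successor $s$ that it allows, all plays extending $hs$ are in $\Psi$.
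Since $j$ has no influence after a closed history, we have:
\begin{itemize}
\item[(S1)] A strategy that wins $\Psi$ from a history plays a safe action at every
open history that it can reach from there.
\item[(S2)] If all open plays are in $\Psi$, a strategy that plays a safe action at
every open history wins $\Psi$ from every open history.
\end{itemize}

\begin{lemma}\label{lem:win}
Let $s_I$ be open. Agent $j$ has exactly one winning strategy for $\Psi$ iff all open
plays are in $\Psi$, and at every open history exactly one action is safe and this
action allows all open successors.
\end{lemma}
\begin{proof}
Under these conditions the safe actions form a winning strategy, by (S2). By (S1)
and induction on length, any winning strategy is consistent with every open history
and plays the safe action there.

Conversely, let $\tau$ be the only winning strategy. Every $j$-choice is consistent
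with $\tau$, since otherwise $\tau$ could be changed there. Hence so is every open
history. Therefore all open plays are in $\Psi$, and at every open history the action
of $\tau$ is safe and allows all open successors. A second safe action would give a
second winning strategy, by (S2).
\end{proof}

\begin{theorem}\label{thm:win}
Uniqueness of a winning strategy for an LTL objective is \ES-complete. Hardness holds
for turn-based games with two agents.
\end{theorem}
\begin{proof}
If $s_I$ is closed, the problem is LTL model checking. Otherwise use
Lemma~\ref{lem:win}. Its condition on open plays is again model checking. Take a
B\"uchi automaton of exponential size for the negated objective. The safe actions at
$h$ are computable in exponential space from the last state of $h$ and the set of
automaton states reached on $h$. So a history violating the other condition can be
guessed state by state in exponential space.

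For hardness we use that it is \ES-complete to decide whether an LTL formula
$\varphi$ is a \emph{liveness} property, that is, whether every finite word extends
to a model of $\varphi$~\cite{KV15}. Build a loop in which agent 2 writes one letter,
choosing the values of the propositions one at a time. Take two copies of this loop.
The play starts in the first copy, where before each letter agent 1 may switch
permanently to the second. The second copy has a dummy step in place of this choice,
so every letter takes the same number of steps. The objective of agent 1 is
$\G(\text{first copy})\vee\neg\varphi^*$.

Never switching is winning. Any other strategy switches at some history consistent
with it, and can win only if the word written so far extends to no model of
$\varphi$. Conversely, switching exactly after such a word is winning. So the winning
strategy is unique iff $\varphi$ is a liveness property.
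\end{proof}

\subsection{Transparent games}

A \emph{monitor} is a deterministic automaton reading histories, with state $[h]$
after $h$. We require that $[h]$ determines the last state of $h$, and that the
payoffs of a play depend only on the monitor states visited infinitely often.

Given a monitor and a payoff vector $p$, define a deterministic tree automaton
$\mathcal D_p$ that reads a profile. Its state at $h$ is $([h],S)$, where $S=\top$ if
$h$ is on the outcome, and $S=\{i:h\in T_i\}$ otherwise. On a decision $\delta$, the
mark $\top$ passes to the successor selected by $\delta$. In all other cases, a
successor receives those agents of $S$ who can bring it about by changing at most
their own action, where $\top$ counts as the set of all agents. Along a branch $S$ is
eventually constant. The branch is accepting if $S=\top$ and its payoff is $p$, or if
$S\neq\top$ and $u_i\le p_i$ for all $i\in S$. Thus $\mathcal D_p$ accepts exactly
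the NE with payoff $p$.

Each set $S$ consists of agents who have several actions in the state where the
outcome was left. So at most $\sum_s|\Dc(s)|$ sets occur. Call a state of
$\mathcal D_p$ \emph{productive} if some tree is accepted from it. Call a decision
productive at a state if it sends productive states to all successors.

\begin{lemma}\label{lem:count}
There are two NE with payoff $p$ iff some state of $\mathcal D_p$ with two productive
decisions is reachable from the initial state by productive decisions.
\end{lemma}
\begin{proof}
Given two accepted trees, follow the path to a minimal node where they differ.
Conversely, complete the path and either decision with accepted subtrees. The results
are accepted, because acceptance ignores finite prefixes.
\end{proof}

Once the productive states are known, uniqueness is therefore a matter of graph
reachability. We now identify structures with small monitors. A state $s_0$ has
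\emph{rank at most $r$}, for $r\ge0$, if there is an infinite path $s_0s_1\cdots$
such that every successor of $s_t$ other than $s_{t+1}$ has rank at most $r-1$. No
state has rank at most $-1$. For fixed $r$ these states are computable in polynomial
time, by $r+1$ greatest fixed points. Note that
\begin{equation}\label{eq:rank}
\text{if the choices in the cone of $h$ lie on one path, the last state of $h$ has
rank at most $1$.}
\end{equation}
A \emph{lasso} is an ultimately periodic path.

\begin{lemma}\label{lem:thin}
Given a state $s$ of rank at most $2$ and a finite set $\Phi$ of LTL formulas, one
can compute in polynomial time a list of lassos from $s$ with the following property.
For each infinite path $w$ from $s$ there is a listed $\lambda$ such that, for every
finite word $u$, the words $uw$ and $u\lambda$ agree on $\Phi$. Moreover, if $s_I$
has rank at most $2$, uniqueness of NE is decidable in polynomial time.
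\end{lemma}
\begin{proof}
Let $N_r(\ell)$ be the maximal number of paths of length $\ell$ from a state of rank
at most $r$. Then $N_0(\ell)\le1$ and $N_r(\ell)\le1+\ell|\St|N_{r-1}(\ell)$, so
$N_2(\ell)=O(\ell^2|\St|^2)$. Hence every strongly connected component reachable from
$s$ is a loop-free state or a simple cycle; otherwise the growth would be
exponential.

We use the stuttering principle~\cite{KS05}: if $k,k'\ge|\varphi|+2$, then $uv^kw$
and $uv^{k'}w$ agree on $\varphi$. Let $K=2+\max_{\varphi\in\Phi}|\varphi|$. A path
$h$ from $s$ meets each cycle $C$ in at most one segment. Obtain $[h]$ by deleting
full turns from each such segment while it is longer than $(K+1)|C|$. A shortened
segment retains at least $K$ turns. The paths $[h]$ have length at most $(K+1)|\St|$,
so there are polynomially many, and $[hs']=[[h]s']$.

If $[h]$ ends on a cycle, let $\lambda([h])$ be the lasso that continues around this
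cycle forever. These lassos form the list. Every infinite path $w$ eventually stays
on one cycle, and by stuttering, $\lambda([h])$ has the required property for all
sufficiently long prefixes $h$ of $w$.

Now let $s=s_I$, and let $\Phi$ contain all objective formulas. Then $h\mapsto[h]$ is
a monitor of polynomial size. The payoff vectors of plays are those of the listed
lassos, and are computable in polynomial time. Each $\mathcal D_p$ is a B\"uchi
automaton, in which $(q,S)$ is accepting if $\lambda(q)$ is defined and meets the
requirement for $S$. Its productive states are computable in polynomial time by
solving a B\"uchi game. Check that exactly one $p$ has a productive initial state, and
apply Lemma~\ref{lem:count}.
\end{proof}

\begin{theorem}\label{thm:ptime}
On transparent structures, with any number of agents, uniqueness of NE is decidable
in time polynomial in the size of the structure and the objectives.
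\end{theorem}
\begin{proof}
Suppose that the NE is unique, and let $h$ be a minimal history off its outcome. By
transparency, $h$ lies in at most one $T_i$. If it lies in none, its cone has no
choices, by Lemma~\ref{lem:pin}. Otherwise, by the same lemma, all choices in its cone
lie in that $T_i$, and none is an $i$-choice. Hence $T_i$ meets the cone in a single
path. By~\eqref{eq:rank}, the outcome witnesses that $s_I$ has rank at most $2$. So
reject unless $s_I$ has rank at most $2$, and then apply Lemma~\ref{lem:thin}.
\end{proof}

\subsection{Two agents}

Throughout this subsection $\{i,j\}=\{1,2\}$. The tree $T_i$ then consists of the
histories consistent with $\sigma_j$.

\begin{theorem}\label{thm:pspace}
For two agents with win/lose objectives, uniqueness of NE is \PS-complete.
\end{theorem}
\begin{proof}
\emph{Lower bound.} Take $\theta$ from item 3 of Lemma~\ref{lem:bit}. In
$\mathcal P_2$, let $y$ hold in $z_1$. Put $\gamma=\G\,\live\wedge\X\theta$,
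$\varphi_1=\F A\vee\gamma$ and $\varphi_2=\F B\vee\gamma$. If $\theta$ is
satisfiable, both agents win on some play, and the many profiles with this outcome are
all NE. Otherwise Lemma~\ref{lem:rigid} applies. No NE outcome reaches a sink, since
the loser could switch it to the other sink. So the NE is unique.

\emph{Upper bound.} By Lemma~\ref{lem:thin} we may assume that $s_I$ does not have
rank at most $2$. Let $W_j$ be the set of winning strategies of $j$ for
$\neg\varphi_i$. A profile is an NE iff, for each $i$, the outcome satisfies
$\varphi_i$ or $\sigma_j\in W_j$.

In a unique NE nobody wins. Indeed, if $j$ wins, then $\sigma_i$ can be changed freely
off the outcome, so all $i$-choices lie on the outcome. In a cone off the outcome,
$T_i$ then has at most one path, which contains all $j$-choices of the cone by
Lemma~\ref{lem:pin}. By~\eqref{eq:rank}, $s_I$ would have rank at most $2$.

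The NE in which nobody wins form the set $W_1\times W_2$. Hence the NE is unique iff
\begin{itemize}
\item[(a)] $|W_1|=|W_2|=1$;
\item[(b)] no play satisfies $\varphi_1\wedge\varphi_2$; and
\item[(c)] for each $j$, no play consistent with the member of $W_j$ satisfies
$\varphi_j$.
\end{itemize}
Condition (a) implies that every $j$-closed state has rank at most $1$. To see this,
note that all choices in the cone of a $j$-closed history are $i$-choices, and so are
consistent with the only member of $W_i$. Since $j$ has no choice in this cone, they
lie on one path. We test the ranks first and reject if the test fails. If it succeeds,
$s_I$ is open for both agents.

Compute the lassos of Lemma~\ref{lem:thin} for all closed states, with
$\Phi=\{\varphi_1,\varphi_2\}$. The \emph{type} of a history $h$ consists of its last
state and the truth values of $\varphi_1,\varphi_2$ on $h\lambda$, for each listed
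$\lambda$ that starts in a successor of that state. The type determines the safe
actions at $h$. The types that occur can be generated nondeterministically in
polynomial space: guess $h$ backwards until $s_I$, keeping for each $\lambda$ the set
of subformulas true at the current position.

By Lemma~\ref{lem:win}, (a) is now a combination of LTL model checking and a condition
on all types. Condition (b) is model checking. Given (a), condition (c) fails for $j$
iff some $j$-open play satisfies $\varphi_j$, or $h\lambda\models\varphi_j$ for some
open $h$ and some listed $\lambda$ starting in a closed successor allowed by the safe
action at $h$. This too is in \PS.
\end{proof}

A third payoff value raises the complexity.

\begin{theorem}\label{thm:two}
For two agents, uniqueness of NE is \ES-complete. Hardness holds with payoffs in
$\{0,1,2\}$.
\end{theorem}
\begin{proof}
\emph{Lower bound.} The following tiling problem is \ES-complete (see~\cite{vEB97}).
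We are given a finite set of tiles, horizontal and vertical compatibility relations
$H,V$, two tiles $t_0,t_1$, and $m\ge1$ in unary. We ask for a compatible tiling with
$2^m$ columns and finitely many rows, whose first row starts with $t_0$ and whose last
row starts with $t_1$.

A \emph{cell} is an address of $m$ letters from $\{\mathtt0,\mathtt1\}$, followed by a
tile. A word is \emph{complete} if it is a sequence of rows of cells with addresses
$0,\dots,2^m-1$, followed by an end marker, and it respects $H$, $t_0$ and $t_1$.
Identify the letters with the states $z_1,\dots,z_k$ of a suitable $\mathcal P_k$. A
play that reaches a sink spells a finite word, namely its live states after the first.
Completeness of this word involves only neighboring cells and the first and last rows,
and is expressed by the usual LTL formula of polynomial size for a binary counter.

Put $\rho=\bigwedge_{l<m}\X^l\mathtt0$, which marks the start of a row. Put
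$L_l(e)=\F(e\wedge\X^l(\live\wedge\X\neg\live))$, which says that the letter $l$
places before the last one is $e$. Call the word \emph{faulty} if the play satisfies
\[
\F\Bigl(\bigvee_{(t,t')\notin V}\bigl(\X^mt\wedge L_0(t')\bigr)\ \wedge
\bigwedge_{l<m}\bigl(\X^l\mathtt1\leftrightarrow L_{m-l}(\mathtt1)\bigr)
\wedge\X\bigl(\neg\rho\U(\rho\wedge\X\G\neg\rho)\bigr)\Bigr).
\]
A prefix of a complete word is faulty iff it ends with a tile that is incompatible
with the tile at the same address in the previous row. So a tiling exists iff some
complete word has no faulty prefix. Faulty words end in a tile and are not complete.
Plays that stay live have payoff $(0,0)$, and the others have payoff
\[
\begin{array}{c|ccc}
\text{sink}&\text{complete}&\text{faulty}&\text{neither}\\\hline
A&(1,1)&(2,0)&(1,0)\\ B&(1,1)&(0,2)&(0,1)
\end{array}
\]
By Lemma~\ref{lem:rigid}, the NE is unique iff no NE outcome reaches a sink. Suppose
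one does, spelling $w$. Then $w$ is complete, since otherwise the agent with payoff
$0$ would switch the sink. After each proper prefix of $w$ some agent plays a non-zero
action, so the other can move to its own sink. Hence no prefix is faulty.

Conversely, let $w$ be complete and without faulty prefixes. Let agent 1 spell $w$
while agent 2 plays $0$, and then let both play $1$. At all other histories both play
$0$. The payoff is $(1,1)$. A deviator can enter a sink only after a prefix of $w$,
and so gets at most $1$. This is an NE. Thus the NE is unique iff there is no tiling.

\emph{Upper bound.} As monitor, take the product of the CGS with deterministic parity
automata for the objective formulas~\cite{Pit07}. Its states can be stored, and its
transitions computed, in exponential space. A \emph{path question} asks for a finite
path to a given set of states, or for an infinite path with given payoffs, in the
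monitor or in some $\mathcal D_p$, using only transitions that pass an \ES\ test. Such
a question is in \ES: guess the path or a lasso, recording for each automaton the
least priority on the loop. We nest path questions to bounded depth.

For an agent $j$ and a number $v$, let $\Psi_v=\{\pi:u_i(\pi)\le v\}$, and call an
action \emph{$v$-safe} if it is safe for $\Psi_v$. Say that $j$ \emph{holds $v$ from
$h$} if it wins $\Psi_v$ from $h$. Both notions depend only on $[h]$. Call $v$
\emph{tame} for $j$ if
\begin{enumerate}
\item all $j$-open plays are in $\Psi_v$;
\item every $j$-open history has a $v$-safe action; and
\item the histories with two $v$-safe actions lie on one play.
\end{enumerate}
Tameness is decided by path questions. For item 3, ask whether some history has two
children whose cones both contain a history with two $v$-safe actions.

If $\sigma$ is the only NE and has payoff $p$, then $p_i$ is tame for $j$. Indeed,
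$\sigma_j$ wins $\Psi_{p_i}$, and by Lemma~\ref{lem:pin} it is consistent with all
$j$-open histories. With (S1), this gives items 1 and 2. By (S2), switching $\sigma_j$
to a second safe action off the outcome would give a second NE. This gives item 3. So
we search among the payoff values for a tame value for each agent, and reject if there
is none.

Let $v_0$ be tame for $j$. We show how to decide whether $j$ holds $v$ from $h$. For
closed $h$ this is a path question. For open $h$ and $v\ge v_0$ the answer is yes, by
(S2). Let $v<v_0$. By (S1), only $v_0$-safe actions are of use at open histories. The
\emph{spine} is the set of histories whose cone contains a history with two $v_0$-safe
actions. By item 3 it is a path, possibly finite or empty. If $h$ is off the spine,
$j$ has exactly one usable action throughout the cone of $h$, and we again have a path
question.

On the spine, call an action \emph{good} if $j$ holds $v$ from every child off the
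spine that the action allows. Then $j$ holds $v$ from a spine history $h$ iff there is
a sequence of good actions along the spine from $h$ of one of two kinds:
\begin{itemize}
\item it is finite, each action but the last allows the next spine history, and the
last allows no child on the spine;
\item it is infinite, each action allows the next spine history, and the play along
the spine is in $\Psi_v$.
\end{itemize}
This is also decided by path questions.

Finally we compute the productive states of each $\mathcal D_p$. The trees $T_1$ and
$T_2$ are controlled by different agents. So for $S\ne\top$, the state $([h],S)$ is
productive iff for each $i\in S$ the other agent holds $p_i$ from $h$. The state
$([h],\top)$ is productive iff some sequence of decisions from $h$ produces a play with
payoff $p$ and sends only productive states off this play, which is a path question.
It remains to check that exactly one $p$ has a productive initial state, and to apply
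Lemma~\ref{lem:count}.
\end{proof}

\section{Conclusion}\label{sec:concl}

The \TE\ bound obtained from Graded Strategy Logic is optimal for unique SPE, already
in the structures for which the logic was defined. In those structures NE and winning
strategies are never unique. With state-dependent actions, the bound is optimal for NE
with three agents. It improves for winning strategies, for two agents, and whenever a
deviation reveals the deviator. Three questions remain open.
\begin{enumerate}
\item What is the complexity of unique SPE in turn-based games with two agents, or
with win/lose objectives?
\item Do the upper bounds of Section~\ref{sec:easy} extend from ``exactly one'' to
``exactly $g$'', for $2\le g\le\aleph_0$?
\item How does the classification change when the structure is given succinctly?
\end{enumerate}

\end{document}
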